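# Strong Periodic (D-)Detectability under Joint Observation Is Decidable Exactly for Transitive Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong periodic detectability requires that the state of a discrete event system be identifiable at bounded intervals along every trajectory. Strong periodic D-detectability requires only that specified pairs of states be told apart. For a finite automaton watched by one observer, the first problem is NL-complete and the second is PSPACE-complete. We study both problems when several sites record the events they see, without timestamps, and the state is estimated from all the records together. Call two distinct observable events independent if no site sees both, and call the architecture transitive if its independence graph is a disjoint union of cliques. We prove that each problem is decidable if and only if the architecture is transitive. For every fixed transitive architecture with an independent pair, both problems are PSPACE-complete. In particular, strong periodic detectability is undecidable when one site records two events and a second site counts a third, although strong D-detectability is decidable there. The proof rests on a version of Hooper's theorem for machines that cannot write: immortality is undecidable for deterministic two-way finite automata on two read-only bi-infinite tapes.

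## 1. Introduction

Shu, Lin and Ying [14] introduced detectability to describe when observations reveal the state of a discrete event system (DES). Shu and Lin [13] relaxed it to D-detectability, where only given pairs of states must be separated. They also gave a polynomial-time test, the detector, for strong detectability, strong periodic detectability, and strong D-detectability. All three problems are NL-complete [3, 10]. Balun and Masopust [3] settled the remaining strong variant: strong periodic D-detectability is PSPACE-complete, and NP-complete if only one event is observable. Further verification methods are due to Zhang [20].

These results assume that the order of all observable events is known. In a distributed plant, each site knows the order of its own events only. Hadjicostis and Seatzu [7] showed how a coordinator can estimate the state from such records. Tripakis [18] proved that the related property of joint observability is undecidable. Detectability has been studied for multi-channel networks [2], and for sites that estimate separately [19]. We know of no previous decidability result for the periodic variants when the records are fused and their interleaving is unrestricted.

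We determine exactly which distributions of sensors allow these variants to be verified. The answer depends only on the *independence graph*, which joins two observable events if no site sees both. If this graph has an induced path on three vertices, then strong periodic detectability and strong periodic D-detectability are undecidable (Theorem 6). For every other fixed architecture they are in PSPACE (Theorem 10). A single edge makes both PSPACE-hard (Theorem 7). Thus, unless P = PSPACE, strong periodic detectability has a polynomial-time test only when the records determine the complete order of the observable events. Table 1 gives the classification.

| Independence graph | Example | Strong D-detectability | Strong periodic detectability | Strong periodic D-detectability |
|---|---|---|---|---|
| no edge | $(\{a,b\})$ | NL-c [3] | NL-c [10] | PSPACE-c; NP-c for one event [3] |
| disjoint cliques, at least one edge | $(\{a\},\{c\})$ | decidable (Thm 2) | **PSPACE-c** (Thms 7, 10) | **PSPACE-c** (Thms 7, 10) |
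| induced $P_3$, no induced $P_4$ or $C_4$ | $(\{a,b\},\{c\})$ | decidable (Thm 2) | **undecidable** (Thm 6) | **undecidable** (Thm 6) |
| induced $P_4$ or $C_4$ | $(\{a,b\},\{c,d\})$ | undecidable (Thm 2) | **undecidable** (Thm 6) | **undecidable** (Thm 6) |

*Table 1. Results for a fixed architecture. Here $P_j$ and $C_j$ are the path and the cycle on $j$ vertices. Theorem 2 is a short consequence of known results.*

The closest earlier classification comes from trace theory. Equivalence of regular trace languages is decidable exactly for disjoint unions of cliques; see Aalbersberg and Hoogeboom [1]. Our boundary is the same, but both directions need different arguments. Inequivalence is witnessed by one string. A violation of a periodic property consists of arbitrarily long ambiguous stretches, each following an unconstrained prefix. A decision procedure must therefore handle walks inside semilinear sets, and a reduction cannot prescribe where a simulated computation starts.

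The second difficulty is that of the immortality problem, which Hooper [8] proved undecidable for Turing machines. Our simulation, however, can only consult a recorded history and cannot alter it. We prove that immortality remains undecidable on two read-only one-dimensional tapes (Theorem 5). For comparison, Barbieri, Kari and Salo [4] showed that the torsion problem for reversible read-only machines is decidable on one one-dimensional tape and undecidable on a two-dimensional tape. Our proof adapts the self-simulation method of Durand, Romashchenko and Shen [6].

## 2. Preliminaries and Definitions

A DES is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with states $Q$, events $\Sigma$, transition function $\delta\colon Q\times\Sigma\to2^Q$, and initial states $I$. It generates the set $L(G)$ of finite strings and the set $L^\omega(G)$ of infinite trajectories. The projection $P$ erases the events outside the set $\Sigma_o\subseteq\Sigma$ of observable events. As in [3, 13], every state has an outgoing transition and every cycle contains an observable event.

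An *architecture* is a tuple $(\Sigma_1,\dots,\Sigma_r)$ of alphabets with union $\Sigma_o$. Site $i$ sees the events of $\Sigma_i$. We write $u\sim v$ if $u$ and $v$ have the same projection to every $\Sigma_i$. This relation is compatible with concatenation. The *joint estimate* after $u$ is
$$E(u)=\bigcup_{v\sim u}\delta(I,v).$$
It is a function of the local records alone. In particular, the coordinator has no ordering information from clocks or from earlier queries.

Two distinct observable events are *independent* if no $\Sigma_i$ contains both. The independent pairs are the edges of the *independence graph* on $\Sigma_o$. By the projection lemma of trace theory [5], $u\sim v$ if and only if $P(u)$ can be transformed into $P(v)$ by swapping adjacent independent events. If the graph has no edge, $E$ is therefore the ordinary state estimate.

The architecture is *transitive* if the graph is a disjoint union of cliques. It is non-transitive exactly when there are distinct events $a,b,c$ such that $c$ is independent of both $a$ and $b$, while some site sees both $a$ and $b$.

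Throughout, the architecture is fixed and is not a part of the input. Hardness for PSPACE refers to polynomial-time reductions. We use Savitch's theorem and the closure of PSPACE under complement.

## 3. Definitions of the Joint Detectability Problems

A *specification* is a relation $T_{spec}\subseteq Q\times Q$. A set $X\subseteq Q$ is *ambiguous* if $(X\times X)\cap T_{spec}\ne\emptyset$. The following definitions are those of [13], with $E$ in place of the ordinary estimate.

The DES $G$ is *strongly D-detectable* if there is $n$ such that $E(t)$ is unambiguous for every $t\in L(G)$ with $|P(t)|>n$.

The DES $G$ is *strongly periodically D-detectable* if there is $n$ with the following property. For every $s\in L^\omega(G)$ and every prefix $t$ of $s$, there is a prefix $tt'$ of $s$ such that $|P(t')|<n$ and $E(tt')$ is unambiguous.

*Strong periodic detectability* is the special case where $T_{spec}$ consists of all pairs of distinct states. We prove our lower bounds for the periodic problems in this special case, and the upper bound for arbitrary specifications.

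An *ambiguous stretch of length $N$* is a string $uv\in P(L(G))$, with $|v|=N$, such that $E(uv')$ is ambiguous for every prefix $v'$ of $v$.

**Lemma 1.** *A DES fails to be strongly periodically D-detectable if and only if it has arbitrarily long ambiguous stretches.*

*Proof.* Every trajectory contains infinitely many observable events, so a failure of the definition for $n=N+1$ gives an ambiguous stretch of length $N$. Conversely, a run generating such a stretch extends to an infinite run, on which the definition fails for every $n\le N+1$. ∎

## 4. Results

We first treat the non-periodic problem, for comparison, and then prove the lower bounds for the periodic problems.

### 4.1 Verification of Strong D-Detectability

We use two known results.

* Suppose the independence graph has an induced $P_4$ or $C_4$. Then it is undecidable, for regular $L_1,L_2\subseteq\Sigma_o^*$, whether $u\sim v$ for some $u\in L_1$ and $v\in L_2$ [1].
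* Suppose it has neither. Consider the group generated by $\Sigma_o$ subject only to the commutation of independent events. Strings $u,v\in\Sigma_o^*$ are equal in this group exactly when $u\sim v$. Let $K$ be a regular language over the generators, their inverses, and an extra letter $\#$. Take the strings of $K$ that equal the identity after erasing $\#$. Their numbers of occurrences of $\#$ form an effectively semilinear set [9, Section 3].

**Theorem 2.** *Strong D-detectability is decidable for an architecture if and only if its independence graph has no induced $P_4$ or $C_4$.*

*Proof.* Let $L_q=\{P(w)\mid q\in\delta(I,w)\}$. The property fails exactly when, for some $(p,q)\in T_{spec}$, there are arbitrarily long $u\in L_p$ equivalent to some $v\in L_q$. The second result decides this: let $K$ consist of the strings $uv^{-1}$ with $u\in L_p$ and $v\in L_q$, where $\#$ is inserted after each letter of $u$.

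For undecidability, choose distinct events $a,b$ seen by a common site, and let $\eta$ be the morphism that doubles every event. Let $G$ be the disjoint union of automata for $(ab)^*\eta(L_1)$ and $(ab)^*\eta(L_2)$, completed with a sink. Let $T_{spec}=F_1\times F_2$, where $F_1,F_2$ are their sets of accepting states. If $(ab)^m\eta(u)\sim(ab)^{m'}\eta(v)$, then projecting to $\{a,b\}$ gives $m=m'$, and hence $u\sim v$. Thus $G$ violates the property if and only if $L_1$ and $L_2$ contain equivalent strings. ∎

### 4.2 Verification of Strong Periodic (D-)Detectability

The observer and the detector both rely on the fact that each state of an estimate has a predecessor in the previous estimate. This is false for joint estimates.

**Example 3.** Let $I=\{1,3\}$, with transitions
$$1\xrightarrow{a}2\xrightarrow{c}1,\qquad 3\xrightarrow{c}4\xrightarrow{a}3,\qquad 3\xrightarrow{a}5\xrightarrow{a}5 .$$
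A single observer knows the state after two events. Under the architecture $(\{a\},\{c\})$, the estimates along $(ac)^\omega$ alternate between $\{1,3\}$ and $\{2,5\}$. Hence strong periodic detectability fails, although only one run generates this trajectory. Notice that $3\in E(ac)$ has no predecessor in $E(a)$. ⋄

Both of our lower bounds use such changing witnesses to test the history of a run. We first describe this mechanism in general.

A *weighted automaton* over an alphabet $\Delta$ is a finite automaton with transitions labeled by pairs from $\Delta\times\mathbb Z$. Weights are written in unary, and paths start in an initial state. A path labeled $(x_1,w_1)\cdots(x_n,w_n)$ has the *value* $(x_1\cdots x_n,\ w_1+\dots+w_n)$.

A *guarded system* consists of weighted automata $H$ and $W$ together with, for each transition $e$ of $H$, a set $F_e$ of states of $W$, called the *guard* of $e$. Step $i$ of a path $e_1e_2\cdots e_n$ of $H$ is *confirmed* if $W$ has a path to $F_{e_i}$ with the same value as $e_1\cdots e_{i-1}$. Paths may contain unconfirmed steps. The system is *persistent* if, for every $N$, some path of $H$ has $N$ consecutive confirmed steps.

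**Lemma 4.** *Let $a$ and $c$ be independent. Assume that $|\Delta|=1$, or that some event $b\ne a$ is independent of $c$ but not of $a$. From a guarded system over $\Delta$, one can compute in polynomial time a DES without unobservable events that is strongly periodically detectable if and only if the system is not persistent.*

*Proof.* Form a weighted automaton $U$ from the disjoint union of $H$, $W$, and a new state $z$, as follows.

* For each transition $e$ of $H$ and each $f\in F_e$, add a transition from $f$ to $z$ with the label of $e$. Call it a *shadow* of $e$.
* From every state, including $z$, add one more transition to $z$, with an arbitrary letter and weight $0$.

Color the transitions of $U$ by $0,\dots,J-1$. The shadows of $e$ get the color of $e$, and colors are otherwise distinct.

Let $C$ exceed the absolute value of every weight by at least one. Fix an injective map $\mathrm{code}\colon\Delta\to\{a,b\}^{K-3}$, where $K=3+\lceil\log_2|\Delta|\rceil$. If $|\Delta|=1$, the event $b$ is not used. To obtain $G$, replace each transition with color $j$ and label $(x,w)$ by a fresh path labeled
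$$a\,c^{j}\,a\,a\,c^{(C+w)J-j}\,\mathrm{code}(x).$$
The state after the second $a$ is the *checkpoint* of the transition.

A run of $G$ ends in a checkpoint exactly when its number of events from $\{a,b\}$ is $2$ modulo $K$. Suppose that it follows a path of $U$ with value $(x_1\cdots x_n,s)$ and then reaches a checkpoint of color $j$. Its projection to $\{a,b\}$ is
$$aaa\,\mathrm{code}(x_1)\cdots aaa\,\mathrm{code}(x_n)\,aa,$$
and it contains $J(nC+s)+j$ events $c$. These two data characterize its $\sim$-class, and they determine the value and the color. Consequently:

(∗) The estimate at this moment consists of the checkpoints of those transitions of color $j$ whose sources are reachable in $U$ by a path with value $(x_1\cdots x_n,s)$.

Assume that the guarded system is persistent. Before a confirmed step $e$, the estimate contains a state $f\in F_e$. The shadow leaving $f$ generates the same events as $e$. Hence, after each event of this step, the estimate contains at least two states. This gives arbitrarily long ambiguous stretches.

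Conversely, take a long ambiguous stretch and a run generating it. The stretch covers the checkpoints of many consecutive transitions of $U$. By (∗), each of them shares its color with another transition, and so is a transition of $H$ or a shadow. A shadow is followed by the loop at $z$, whose color is unique. Thus all the covered transitions, except possibly the last, belong to $H$, and so does the path leading to them. At each of their checkpoints, the estimate contains the checkpoint of a shadow. By (∗), these steps are confirmed. Lemma 1 completes the proof. ∎

#### The case of a non-transitive architecture

A *reader* is a deterministic finite automaton with two bi-infinite read-only tapes and one head on each. Given its state and the two scanned symbols, it either halts, or enters a new state and makes a move $(i,d)$. The move shifts head $i\in\{1,2\}$ by $d\in\{-1,0,1\}$. A configuration has an arbitrary state and arbitrary tape contents. The reader is *immortal* if some configuration has an infinite run. By compactness of the space of configurations with both heads at position $0$, this is equivalent to having arbitrarily long runs.

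**Theorem 5.** *Immortality of readers is undecidable.*

*Proof.* Let $M$ be a Turing machine, started on the empty input. We construct readers $R_m$ such that $R_m$ simulates $R_{m+1}$, unless $M$ halts within $\log_2 m$ steps. A symbol of $R_{m+1}$ is represented by a block of cells. The state of $R_{m+1}$ is represented by the position of a head inside its block. One head retains this information while the other moves.

*Formats.* Let $m$ exceed a suitable absolute constant, and put $B=2^{20m}$. The states of $R_m$ are the strings of $8m$ bits. A symbol consists of a *label* in $\{0,\dots,B-1\}$ and one *data bit*. The transition function is a map
$$\delta_m\colon\{0,1\}^{48m+2}\to\{0,1\}^{8m+3},$$
whose last three output bits specify a move or halting.

Let $\lambda_i$ denote the label under head $i$. The first $8(m+1)$ bits of a label form its *state field*, and the next $8(m+1)+3$ bits form its *output field*. Both fields fit when $m\ge5$.

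A tape is *regular* if its labels increase by one modulo $B$ from left to right. Such a tape splits into blocks labeled $0,\dots,B-1$. The first $20(m+1)+1$ data bits of a block encode a symbol of $R_{m+1}$.

*The program.* For now, let $\Pi$ be any deterministic Turing transducer with a read-only input, a work tape, and a write-only output. We define $\delta_m$ by a program that refers to $\Pi$. It has five subroutines.

* **Step**$(i,d)$, where $d=\pm1$. For $r=1,\dots,20m$, do the following: remember bit $r$ of $(\lambda_i+d)\bmod B$; move head $i$ by $d$; halt if bit $r$ of $\lambda_i$ differs from the remembered bit; move head $i$ back. After the loop, move head $i$ by $d$.
* **Seek**$(i,y)$. While $\lambda_i\ne y$, call Step$(i,\operatorname{sign}(y-\lambda_i))$. The target $y\in\{0,\dots,B-1\}$ is not stored. It is recomputed from the label under the other head and from variables that Step does not change.
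* **Read**$(i,p)$. Call Seek$(i,p)$, remember the data bit, and call Seek$(i,\lambda_{3-i})$.
* **Set**$(f)$. Call Seek$(1,f(\lambda_2))$ and then Seek$(2,\lambda_1)$. Here $f$ either overwrites one bit of the output field, or copies the first $8(m+1)$ bits of that field to the state field.
* **Cross**$(i,d)$. Call Seek$(i,B-1)$ if $d=1$, and Seek$(i,0)$ if $d=-1$. Then call Step$(i,d)$ and Seek$(i,\lambda_{3-i})$.

The program repeats the following *round*.

1. Call Seek$(2,\lambda_1)$.
2. Simulate $\Pi$ from its initial configuration. Its input is the state field followed by the symbols encoded by the two current blocks. Fetch each input bit when it is needed, from the label or by Read. Put each output bit into the next position of the output field by Set. Halt if the configuration of $\Pi$ needs more than $m$ bits, if $\Pi$ does not stop within $2^m-1$ steps, or if the output field overflows.
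3. If the output field specifies halting, halt. Otherwise, it specifies a move $(i,d)$. Call Cross$(i,d)$ if $d\ne0$, and then copy the new state to the state field by Set.

Here a configuration of $\Pi$ comprises its state, work tape, and head positions, but not its input or output. The state of $R_m$ provides eight registers of $m$ bits. They suffice for the program counter (with subroutines inlined), the remembered bits, the indices $r$ and $p$, the output position, the step counter, and the configuration of $\Pi$. A state with a register outside its legal range halts. The first step of a round only advances the program counter.

There is one exception to this definition. If $M$ halts within $\log_2m$ steps, then $\delta_m$ specifies halting on every input.

*The fixed point.* Given a description of $\Pi$, the function $\delta_m$ is computable in space $O(\log m)$, where $m$ is obtained from the input length. Indeed, it requires running $M$ for $\log_2m$ steps, and a bounded number of operations on strings of $O(m)$ bits. These operations are comparison, addition of $\pm1$, copying or replacing bits, and advancing a configuration of $\Pi$ by one step.

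By the recursion theorem [15, Section 6.1], we can compute from $M$ a transducer $\Pi$ that writes its own description on its work tape and then performs this computation. We use this $\Pi$ to define the readers $R_m$. Thus $\Pi$ computes every $\delta_m$. Its description occupies constant space, so it works in logarithmic space and polynomial time, with constants computable from $M$. We can therefore compute $m_0$ such that, for $m\ge m_0$, the computation of $\delta_{m+1}$ by $\Pi$ respects the limits in part 2 of the round.

*The simulation.* Let $m\ge m_0$, and suppose that the exception does not apply to $m$. A configuration of $R_m$ at the start of a round, with regular tapes, encodes a configuration of $R_{m+1}$. The blocks give the tapes, the current blocks give the head positions, and the state field of $\lambda_1$ gives the state. Every configuration of $R_{m+1}$ has such an encoding.

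After part 1 of the round, the two labels agree. Seek never leaves the current block. Read and Cross restore the common label, and Set applies $f$ to it. Cross moves one head to the adjacent block. Hence the round halts if the encoded configuration halts, and otherwise it ends in an encoding of the successor configuration.

*Suppose that $M$ never halts.* A run of $R_{m+1}$ with $t$ steps gives $t$ complete rounds of $R_m$ and the beginning of another, and so a run with at least $t+1$ steps. By induction on $t$, every $R_m$ with $m\ge m_0$ has a run with $t$ steps. Thus $R_{m_0}$ is immortal.

*Suppose that $M$ halts.* Then $R_m$ has no steps for large $m$. It suffices to show that, for $m\ge m_0$, immortality of $R_m$ implies immortality of $R_{m+1}$.

Consider an infinite run of $R_m$, starting anywhere in the program and on arbitrary tapes. Every loop other than Seek has a bounded counter. Seek also terminates: once the current Step is finished, each further Step brings $\lambda_i$ closer to the fixed target. So the run reaches the start of a round, and does so infinitely often.

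Discard the part before the first such moment. All remaining head moves occur in complete, successful calls of Step. The visited cells of each tape therefore form an interval with consecutive labels modulo $B$. Changing the labels of unvisited cells makes both tapes regular without affecting the run. The encoded configuration of $R_{m+1}$ has an infinite run, as required.

Hence $R_{m_0}$ is immortal if and only if $M$ does not halt. ∎

**Theorem 6.** *For every non-transitive architecture, strong periodic detectability and strong periodic D-detectability are undecidable, even for DESs without unobservable events.*

*Proof.* The architecture has events $a,b,c$ as required by Lemma 4. We construct, from a reader $R$, a guarded system that is persistent if and only if $R$ is immortal.

The alphabet $\Delta$ has letters $\mathsf{put}(i,\gamma)$ and $\mathsf{move}(i,d)$, for tapes $i$, tape symbols $\gamma$, and $d\in\{-1,0,1\}$. In a string $x\in\Delta^*$, the $j$th letter of the form $\mathsf{put}(i,\cdot)$ defines cell $j$ of tape $i$. The position of head $i$ is the sum of the numbers $d$ over all occurrences of letters $\mathsf{move}(i,d)$. We say that $x$ *shows $\gamma$ on tape $i$* if the cell at this position is defined and contains $\gamma$.

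For each $i$ and $\gamma$, the automaton $W$ has a component with an initial state $q_{i,\gamma}$ and a state $f_{i,\gamma}$. Both states have loops under all letters. At both, $\mathsf{move}(i,d)$ has weight $-d$. At $q_{i,\gamma}$, the letters $\mathsf{put}(i,\cdot)$ have weight $1$. All other loops have weight $0$. One further transition leads from $q_{i,\gamma}$ to $f_{i,\gamma}$ and has label $(\mathsf{put}(i,\gamma),1)$.

A path to $f_{i,\gamma}$ selects a cell containing $\gamma$, and its weight is the index of that cell minus the head position. Thus a path to $f_{i,\gamma}$ with value $(x,0)$ exists exactly when $x$ shows $\gamma$ on tape $i$.

All weights in $H$ are $0$. Its initial state has loops under all letters, and transitions under $\mathsf{move}(1,0)$ to all states of $R$. These transitions have empty guards. For each instruction $(s,\gamma_1,\gamma_2)\mapsto(s',(i,d))$ of $R$, add two consecutive transitions from $s$ to $s'$ through a fresh state. The first has letter $\mathsf{move}(1,0)$ and guard $\{f_{1,\gamma_1}\}$. The second has letter $\mathsf{move}(i,d)$ and guard $\{f_{2,\gamma_2}\}$.

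The tapes do not change after $H$ leaves its initial state. Hence $2N+1$ consecutive confirmed steps describe at least $N$ consecutive steps of $R$, with the undefined cells filled arbitrarily. Conversely, given a finite run of $R$, the initial loops can define the visited cells and position the heads. The run is then followed by confirmed steps. The claim follows from Theorem 5 and Lemma 4. ∎

#### The case of two independent events

We now show that two counted events suffice for PSPACE-hardness. We represent bits by residues modulo primes, as in [16] and in the unary reduction of [3].

**Theorem 7.** *For every architecture with two independent events, strong periodic detectability and strong periodic D-detectability are PSPACE-hard, even for DESs without unobservable events.*

*Proof.* We reduce the following problem. Given a 3CNF formula $\varphi(\alpha,\beta)$ in two vectors of $n$ variables, does the directed graph that it defines on $\{0,1\}^n$ have a cycle?

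This problem is PSPACE-hard. To see it, take the configurations of a polynomial-space machine, extended by a sufficiently long binary step counter. An edge performs a step and increments the counter without overflow, or leads from an accepting configuration to the initial one with counter zero. There is a cycle exactly when the machine accepts. The edge relation has a polynomial-size circuit. Appending the gate values to the target vertex, as bits that are ignored in the source vertex, turns it into a 3CNF formula and preserves the existence of a cycle.

Let $\varphi$ have $m\ge1$ clauses. Let $p_1,\dots,p_n$ be the first $n$ primes, and let $Z$ be their product. For an integer $y$, let $\langle y\rangle\in\{0,1\}^n$ have bit $i$ equal to $1$ exactly when $p_i$ divides $y$. Every bit vector has this form.

We construct a guarded system with $|\Delta|=1$ and weights $0$ and $1$. The value of a path corresponds to the pair $(y_0,y_1)$, where $y_i$ is its number of steps of weight $i$. For each product $d$ of at most three of the primes, $W$ has a component with $d^2$ states that counts $(y_0,y_1)$ modulo $d$. Thus $W$ has polynomial size, and any disjunction of conditions on these residues is a guard.

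The automaton $H$ alternates between phases $0$ and $1$, starting with phase $0$. All transitions of phase $i$ have weight $i$. In order, the phase consists of:

1. a state with a loop guarded by $y_i\not\equiv0\pmod Z$;
2. a transition whose guard is always true;
3. a second state with a loop guarded by $y_i\not\equiv0\pmod Z$;
4. a chain of $m$ transitions, where the guard of the $j$th says that $(\langle y_{1-i}\rangle,\langle y_i+m-j+1\rangle)$ satisfies clause $j$.

The loop guard is a disjunction over the primes, and each clause involves at most three primes, so these guards are available. Guards refer to the values before the step. The number $y_i+m-j+1$ is therefore the value of $y_i$ at the end of the phase.

A loop can be confirmed at most $Z-1$ times in succession. A fully confirmed phase $i$ ends with $\varphi(\langle y_{1-i}\rangle,\langle y_i\rangle)$ true. Persistence thus gives arbitrarily long walks in the graph, and hence a cycle.

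Conversely, confirmed steps in parts 1–3 can give $y_i$ any residue modulo $Z$: use the first loop to reach $0$, and the second to reach the desired residue. If the graph has a cycle, use the first phase, ignoring its guards, to put $\langle y_0\rangle$ on the cycle. All subsequent phases can follow the cycle with confirmed steps. Lemma 4 completes the proof. ∎

## 5. The Decidable Case

Fix a transitive architecture, and let $k=|\Sigma_o|$ and $n=|Q|$. Since $k$ is fixed, the degrees of the polynomials below may depend on it.

We first remove unobservable events. Replace $I$ by $\bigcup_{P(w)=\varepsilon}\delta(I,w)$, and $\delta(q,\sigma)$ by $\bigcup_{P(w)=\sigma}\delta(q,w)$ for each $\sigma\in\Sigma_o$. This takes polynomial time and preserves estimates and ambiguous stretches.

The *Parikh vector* of a string is the vector in $\mathbb N^k$ that counts its events. For $X\subseteq Q$ and $v\in\mathbb N^k$, let $X\cdot v$ be the set of states reachable from $X$ by strings with Parikh vector $v$. Split a string into maximal *blocks*, each consisting of events from one clique. Swaps of independent events permute each block arbitrarily and do nothing else. If the blocks of $u$ have Parikh vectors $v_1,\dots,v_r$, then
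$$E(u)=(\cdots((I\cdot v_1)\cdot v_2)\cdots)\cdot v_r. \tag{1}$$

We replace the observer by an infinite graph. A *node* is a triple $(X,v,q)$ such that:

* $v\in\mathbb N^k$ is nonzero and supported in one clique $A$;
* $X=E(u)$ for some $u$ that is empty or ends with an event outside $A$;
* $q\in X\cdot v$.

Let $e_\sigma$ be the unit vector of an event $\sigma$. A transition $q\xrightarrow{\sigma}q'$ gives an *inner edge* to $(X,v+e_\sigma,q')$ if $\sigma\in A$, and a *switching edge* to $(X\cdot v,e_\sigma,q')$ otherwise. A path in this graph is *ambiguous* if $X\cdot v$ is ambiguous at each of its nodes.

By (1), a run generating an ambiguous stretch gives an ambiguous path, with one node for each nonempty prefix in the stretch. Conversely, let $(X,v,q)$ start an ambiguous path, let $u$ be as above, and let $w$ have Parikh vector $v$. Since $q\in E(uw)$, some string equivalent to $uw$ leads to $q$. Extending that string along the path gives an ambiguous stretch. By Lemma 1, we must decide whether there are arbitrarily long ambiguous paths.

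Put $h=k!\,n^k$ and $D=h!$. Let $\mathcal L$ be the set of linear forms on $\mathbb Q^k$ with integer coefficients of absolute value at most $h$. For $\tau\ge0$ and $v,v'\in\mathbb Z^k$, write $v\equiv_\tau v'$ if $v\equiv v'\pmod D$ and, for each $\ell\in\mathcal L$, the numbers $\ell(v)$ and $\ell(v')$ are equal, or both above $\tau$, or both below $-\tau$. This equivalence preserves nonnegativity and support, because $\mathcal L$ contains the coordinate forms.

The next lemma is a variant of the normal form of To [17].

**Lemma 8.** *Let $\theta=kh\,(n^2+hn(n+1)^k)$. If $v,v'\in\mathbb N^k$ and $v\equiv_\theta v'$, then $X\cdot v=X\cdot v'$ for every $X\subseteq Q$.*

*Proof.* By [17, Proposition 4.3], the Parikh vectors of the paths between two given states form a union of sets $u_0+\sum_i\mathbb N p_i$, where the entries of $u_0$ are at most $n^2$ and the periods $p_i$ belong to $\{0,\dots,n\}^k$.

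Represent an element of such a set with the lexicographically least tuple of coefficients. The periods with coefficient at least $h$ are linearly independent. Otherwise, Cramer's rule gives an integer dependency among them with coefficients of absolute value at most $h$, and adding or subtracting it gives a smaller tuple. Move the contributions of the other periods into the base. We obtain a union of linear sets with independent periods and with base entries at most $n^2+hn(n+1)^k$.

Consider one of these sets, with base $u_1$. Complete its periods by unit vectors to a nonsingular matrix. The absolute value $d$ of its determinant is at most $h$, and so $d$ divides $D$. By Cramer's rule, membership of $v$ in the set is a conjunction of conditions
$$\ell(v)=\ell(u_1),\qquad \ell(v)\ge\ell(u_1),\qquad \ell(v)\equiv\ell(u_1)\pmod d,$$
with $\ell\in\mathcal L$. Since $|\ell(u_1)|\le\theta$, each condition is invariant under $\equiv_\theta$. ∎

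A segment of a path need not be repeatable in place, because repetition may carry the vector across one of these linear boundaries. We therefore find a segment that can first be translated away from all the boundaries it approaches. The increasing thresholds in the proof are in the spirit of Rackoff's argument [11].

**Lemma 9.** *There is a number $N$, computable in time polynomial in $n$, with the following property. If some ambiguous path consists of $N$ inner edges, then there are arbitrarily long ambiguous paths.*

*Proof.* Let $V_\beta(v)$ be the rational span of the forms $\ell\in\mathcal L$ with $|\ell(v)|\le\beta$, and put $C=k\cdot k!\,h^k$. For all $v$ and $\beta$, there is $y\in\mathbb Q^k$ such that
$$\ell(y)=\ell(v)\ \text{ for }\ell\in V_\beta(v),\qquad |\ell(y)|\le C\beta\ \text{ for }\ell\in\mathcal L. \tag{2}$$
Indeed, choose a basis among the spanning forms, and solve the corresponding equations using a nonsingular square submatrix, with the other coordinates zero. Cramer's rule bounds the entries of $y$ in absolute value by $k!\,h^{k-1}\beta$.

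Starting with $\beta_0=\theta$, define for $j=0,\dots,k$
$$\gamma_j=(C+h)\beta_j,\qquad N_j=nD^k(2\gamma_j+1)^k,\qquad \beta_{j+1}=\gamma_j+hN_j .$$
These sequences increase. Put $N=N_k$. Since $k$ is fixed and $D$ has polynomially many bits, so does $N$.

Let $(X,v_t,q_t)$, for $0\le t\le N$, be an ambiguous path of inner edges. Take the largest $j\le k+1$ such that $\dim V_{\beta_j}(v_t)\ge j$ for all $t$. The condition holds for $0$ and fails for $k+1$, so $0\le j\le k$. For some $t_0$, the space $V=V_{\beta_{j+1}}(v_{t_0})$ has dimension at most $j$.

Choose a segment of $N_j$ edges containing position $t_0$. A form in $\mathcal L$ changes by at most $h$ along an edge. Hence, throughout the segment,
$$V_{\beta_j}(v_t)\subseteq V_{\gamma_j}(v_t)\subseteq V,$$
and the dimensions force equality. This has two consequences on the segment.

* Each $\ell\in\mathcal L\cap V$ satisfies $|\ell(v_t)|\le C\beta_j\le\gamma_j$, by (2).
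* Each $\ell\in\mathcal L\setminus V$ satisfies $|\ell(v_t)|>\gamma_j$. Since $\gamma_j\ge h$, its sign is constant.

Fix a basis of $V$ from $\mathcal L$. The tuple consisting of $q_t$, the residue of $v_t$ modulo $D$, and the values of this basis at $v_t$ has at most $N_j$ possible values. It therefore repeats at two positions $s<t$ of the segment. The vector $d=v_t-v_s$ lies in $D\mathbb Z^k$, and all forms of $V$ vanish on it.

Apply (2) to $v_s$ and $\beta_j$, and put $z=v_s-y$. All forms of $V$ vanish on $z$. For $\ell\in\mathcal L\setminus V$, the number $\ell(z)$ is nonzero and has the sign of $\ell(v_s)$. Given any $r$, we can thus choose a large positive integer $\mu$ such that $\mu z\in D\mathbb Z^k$ and
$$v_i+\mu z+gd\ \equiv_\theta\ v_i\qquad\text{for } s\le i\le t\text{ and } 0\le g<r .$$
By Lemma 8, the triples $(X,v_i+\mu z+gd,q_i)$ are nodes with ambiguous estimates. Since $q_s=q_t$, they form a path with $r(t-s)$ edges. ∎

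**Theorem 10.** *For every fixed transitive architecture, strong periodic detectability and strong periodic D-detectability are in PSPACE.*

*Proof.* Put $N^*=N(kn2^n+1)$. We claim that one ambiguous path with $N^*$ edges implies arbitrarily long ones. If it has $N$ consecutive inner edges, Lemma 9 applies. Otherwise, it has more than $kn2^n$ switching edges. Their targets have the form $(X,e_\sigma,q)$, so a node repeats and the path contains a cycle.

It remains to search for an ambiguous path with $N^*$ edges. Put $\theta'=\theta+hN^*$. Every class of $\equiv_{\theta'}$ contains a vector with polynomially many bits. Indeed, after fixing the residue modulo $D$, the class is described by a polynomial-size system of linear inequalities over the integers. Such a system has a polynomial-size solution whenever it has a solution [12, Chapter 17].

We may replace the vector of the first node by such a representative, and translate the subsequent vectors accordingly up to the first switching edge. By the choice of $\theta'$, their $\equiv_\theta$-classes do not change. By Lemma 8, the result is again an ambiguous path. Likewise, the set $X$ of the first node can be obtained from (1) using vectors with polynomially many bits.

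A nondeterministic algorithm starts with $X=I$ and guesses these block vectors one at a time, with consecutive blocks in different cliques. It keeps only the current set and the last clique. It then guesses the rest of the first node and follows $N^*$ edges with a binary counter, checking ambiguity at each node.

All stored vectors have polynomially many bits. Whether $q\in X\cdot v$ can be decided in polynomial space, by guessing a path while counting down $v$ and applying Savitch's theorem. The algorithm therefore detects a violation in nondeterministic polynomial space, which proves the theorem. ∎

Theorems 6, 7 and 10 together give the classification.

**Corollary 11.** *For a fixed architecture, each of strong periodic detectability and strong periodic D-detectability is decidable if and only if the architecture is transitive. If it is transitive and has two independent events, both problems are PSPACE-complete.*

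## 6. Conclusions

We classified the verification of strong periodic detectability and D-detectability under joint observation for every fixed architecture. The complexity gap between the two properties found in [3] disappears as soon as the order of two events is unknown. The gap between periodic and non-periodic D-detectability widens: for the architecture $(\{a,b\},\{c\})$, only the non-periodic property is decidable. We leave open the classification of the weak variants, and the exact complexity when a transitive architecture is a part of the input.
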